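# Exact Asymmetry in the Optimal Detection of Variance Changes

Claude

*Autonomous unpublished manuscript*

**DeWeese and Zador argued that an ideal observer notices a rise in variance sooner than a fall, and proved this for the first time step after the change. Here we compare the best achievable detection delays, in Lorden's worst-case sense, at equal false alarm rates. For independent samples from any two distributions with a finite, continuously distributed log-likelihood ratio, we express both delays exactly through the steady state of one saturating evidence accumulator. We deduce that the increase is detected strictly faster, for every step size, in a broad class of environments. The class includes scaled gaussians and stretched exponentials in any dimension, and all scalar log-concave signals that fill a line or half-line and are scaled about a unique mode. Both results hold whenever the mean time to a false alarm exceeds an explicit constant, which is under six samples when a scalar gaussian doubles in amplitude. For the same signals, a Bayesian estimator that starts out certain of the old level has larger mean log odds of a change after an increase than after a decrease. This holds at every time and for every two-level prior that treats the directions alike. Exponential tails alone do not suffice: we construct signals with such tails for which the order of the delays is reversed when false alarms are rare.**

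## 1 Introduction

A sensory system that matches its gain to the variance of its input must find out when that variance has changed. Retinal ganglion cells adapt faster after an increase in contrast than after a decrease (Smirnakis, Berry, Warland, Bialek, & Meister, 1997). DeWeese and Zador (1998) proposed that this asymmetry belongs to the inference problem itself, so that even an ideal observer should show it. Later work has developed the view of adaptation as inference in several directions (Wark, Fairhall, & Rieke, 2009; Młynarski & Hermundstad, 2018; Conti & Mora, 2022).

The mathematical support for the asymmetry comes from two limits. DeWeese and Zador treated the first sample after the change, in a slowly varying environment, and studied later times by simulation. At the other extreme, when false alarms become infinitely rare, optimal delays are governed by Kullback-Leibler divergences (Lorden, 1971), which can be compared for a given distribution. Between these limits, the delays are solutions of integral equations. Their asymmetry is familiar in practice and has been computed case by case (Chang & Gan, 1995; Ahad, Davenport, & Xie, 2022), but we know of no general theorem that orders them.

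Here we prove such a theorem. We first show that the optimal delays for a change and for its reverse are maxima of two expressions that differ in a single factor. We then determine the direction of this difference for three classes of signals, for every step size and every mean time to false alarm above an explicit constant. Finally, we compare the entire time course of the Bayesian log odds in the two directions, and show that some condition on the shape of the distribution is needed. Proofs are in the appendix.

## 2 General Framework

**2.1 Generating Process.** The observations $s_1,s_2,\dots$ are independent given the state of the environment. Their distribution is $Q$ in the low state and $P$ in the high state. The main example is the *scale model*

$$s_i=\sigma_i y_i,\qquad \sigma_i\in\{\sigma_{low},\sigma_{high}\},\qquad r=\sigma_{high}/\sigma_{low}>1, \tag{2.1}$$

where the $y_i$ are independent with density $f$.

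Except in section 3.4, we assume that $P$ and $Q$ are mutually absolutely continuous and that the log-likelihood ratio $\ell=\log (dP/dQ)$ has no atoms. We write $\ell_i=\ell(s_i)$ and $S_t=\ell_1+\dots+\ell_t$, with $S_0=0$. The symbols $E_P$ and $E_Q$ denote averages with the state held fixed.

**2.2 Optimal Detector.** A detector is a stopping time $\tau$. Suppose that the state jumps from low to high just before an unknown time $\nu$. Following Lorden (1971), the best achievable delay is

$$D_{up}(\gamma)=\inf_{\tau:\,E_Q\tau\ge\gamma}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\,E_\nu\big[(\tau-\nu+1)^+\mid s_{j<\nu}\big]. \tag{2.2}$$

Here $\gamma$ is the required mean time to a false alarm. Exchanging $P$ and $Q$ defines $D_{down}(\gamma)$. Any detector can be made faster by tolerating more false alarms, so we always compare the two at the same $\gamma$.

We use two classical results. Each has a downward version, obtained by exchanging $P$ and $Q$.

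1. *Exact optimality* (Moustakides, 1986). For real $h$, let $\tau_h$ be the first $t$ with $\max_{0\le j<t}(S_t-S_j)>h$. This is the cumulative sum rule of Page (1954). If $E_Q\tau_h=\gamma$, then $D_{up}(\gamma)=E_P\tau_h$.
2. *Rare false alarms* (Lorden, 1971). Put $K_{up}=E_P\ell$ and $K_{down}=-E_Q\ell$. If $0<K_{up}<\infty$, then $D_{up}(\gamma)\sim(\log\gamma)/K_{up}$ as $\gamma\to\infty$. This holds even if $\ell$ has atoms.

The optimal thresholds, $h_{up}$ and $h_{down}$, can both be taken nonnegative when $\gamma\ge\gamma_0$, where

$$\gamma_0=\frac1{\min\{Q(\ell>0),\,P(\ell<0)\}}. \tag{2.3}$$

For smaller $\gamma$, at least one detector raises alarms on evidence that favors no change. For a scalar gaussian, $\gamma_0\approx3.2$ as $r\to1$, $\gamma_0\approx5.7$ at $r=2$, and $\gamma_0\approx11.7$ at $r=4$.

**2.3 One Formula for Both Directions.** Consider an accumulator that adds up evidence and saturates at $0$ and $h$:

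$$Y_i=\min\{h,\ \max\{0,\ Y_{i-1}+\ell_i\}\}. \tag{2.4}$$

This is the nonrestarting chart studied by Lau and Gandy (2012). In either fixed environment it has a unique steady state $Y$. Define

$$M_{low}(h)=E_Q\,e^{Y},\qquad M_{high}(h)=E_P\,e^{h-Y},\qquad J(h)=E_Q\big(e^{Y+\ell}-e^h\big)^+, \tag{2.5}$$

where $\ell$ comes from a fresh sample. The first two quantities measure how far the accumulator strays toward the wrong state when nothing changes. The third measures its overflow.

**Theorem 1.** *Let $P$ and $Q$ be any pair as in section 2.1, and let $\gamma\ge\gamma_0$. Put $U_{low}=\gamma J+M_{low}$ and $U_{high}=\gamma J+M_{high}$. Then*

$$\gamma+D_{up}(\gamma)=\max_{h\ge0}\frac{U_{low}U_{high}-e^h}{J\,U_{high}},\qquad 
\gamma+D_{down}(\gamma)=\max_{h\ge0}\frac{U_{low}U_{high}-e^h}{J\,U_{low}}. \tag{2.6}$$

*The maxima are attained at $h_{up}$ and $h_{down}$, respectively. Consequently,*

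$$\frac{U_{high}(h_{up})}{U_{low}(h_{up})}\ \le\ \frac{\gamma+D_{down}(\gamma)}{\gamma+D_{up}(\gamma)}\ \le\ \frac{U_{high}(h_{down})}{U_{low}(h_{down})}. \tag{2.7}$$

The two optimal detectors generally have different thresholds, which makes them hard to compare directly. Theorem 1 reduces the comparison to steady-state fluctuations at a single threshold. If $M_{high}(h)>M_{low}(h)$ for all $h>0$, then the increase is detected faster for every $\gamma>\gamma_0$.

## 3 Model Environments

**3.1 Variance Switching.** We consider three classes of signals.

- **(a) Log-concave signals.** This is the scalar scale model with a log-concave density $f$ that has its unique mode at $0$ and is supported on the whole line or on $[0,\infty)$. Gaussian, Laplace, logistic, and exponential densities are examples. Symmetry is not required, so the mean may vary along with the variance.
- **(b) Stretched exponentials in any dimension.** This is the scale model on $\mathbb R^d$ with $f(y)\propto\exp(-\|y\|^n)$, for any norm and any $n>0$. It includes gaussian vectors with arbitrary correlations, and tails heavier than exponential.
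- **(c) Increases in a power spectrum.** Here $Q$ and $P$ are distinct nondegenerate zero-mean gaussians, and $\Sigma_{high}-\Sigma_{low}$ is positive semidefinite. Each eigenvalue of $\Sigma_{low}^{-1}\Sigma_{high}$ other than $1$ must have even multiplicity. This holds for a stationary pattern on a ring whose power rises, by arbitrary amounts, at frequencies that have both a sine and a cosine mode.

**Theorem 2.** *For every signal in class (a), (b), or (c), and every step size,*

$$D_{up}(\gamma)<D_{down}(\gamma)\qquad\text{for all }\gamma>\gamma_0. \tag{3.1}$$

*Moreover, $M_{high}(h)>M_{low}(h)$ for all $h>0$.*

Some restriction on $\gamma$ is necessary. For an exponential signal with $r=2$ we have $\gamma_0=4$. At $\gamma=2$ both optimal detectors use only the current sample, and $D_{up}=\sqrt2$ exceeds $D_{down}=4/3$.

In classes (a) and (b), the observer need not know the two levels exactly. Suppose it knows only that $\sigma_i\le\sigma_{low}$ in one regime and $\sigma_i\ge\sigma_{high}$ in the other. Since $\ell(\sigma y)$ increases with $\sigma$, the boundary values are the worst case for both cumulative sum rules (see also Unnikrishnan, Veeravalli, & Meyn, 2011). The optimal worst-case delays are therefore unchanged, and equation 3.1 still holds.

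**3.2 Size of the Asymmetry.** When both divergences are finite, $D_{down}/D_{up}$ tends to $K_{up}/K_{down}$ as $\gamma\to\infty$. In class (a) this limit has a lower bound that does not depend on $f$.

**Proposition 3.** *In class (a), $K_{up}\ge\rho(r)K_{down}$, where*

$$\rho(r)=\frac{r\,(r^2-r-\log r)}{r^2\log r-r+1}>1. \tag{3.2}$$

For example, $\rho(2)\approx1.47$ and $\rho(4)\approx2.21$.

**3.3 Time Course of the Bayesian Estimator.** Now consider a Bayesian estimator that is certain of the state at time $0$. Let $z_i=1$ if the state at time $i$ differs from the initial one, and $z_i=0$ otherwise. The estimator has a prior $w(z)$ on $z=(z_1,\dots,z_t)$, with $0<w(0)<1$, and uses the same prior for either initial state. The prior need not be Markovian and may allow any number of switches. The posterior odds that a switch has occurred are

$$O_t^{up}=\sum_{z\ne0}\frac{w(z)}{w(0)}\,e^{\sum_i z_i\ell_i},\qquad O_t^{down}=\sum_{z\ne0}\frac{w(z)}{w(0)}\,e^{-\sum_i z_i\ell_i}. \tag{3.3}$$

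We probe the estimator by switching the state just before time $1$ and then holding it fixed.

**Theorem 4.** *Suppose that each observation consists of finitely many independent channels, each in class (a), (b), or (c), with its own step size. Then for every $t\ge1$ and every prior as above,*

$$E_P\log O_t^{up}>E_Q\log O_t^{down}. \tag{3.4}$$

By simultaneous diagonalization, this theorem covers the gaussian pairs of class (c) without the condition on multiplicities.

The proof also applies to the quantities analyzed by DeWeese and Zador: the mean posterior probabilities $P_{up}$ and $P_{down}$ of the new state after one sample, for a switching probability $x\in(0,1)$. In classes (a), (b), and (c), and for every step size, $P_{up}-P_{down}$ has the sign of $1-2x$.

**3.4 Other Signal Distributions.** The outlier argument of DeWeese and Zador involves only the far tails of $f$. The tails do not determine the order of the delays.

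**Proposition 5.** *For every $r>1$ there is a positive, continuous, even density $f$, nonincreasing in $|y|$ and with exactly exponential tails, whose scale model satisfies $D_{up}(\gamma)>D_{down}(\gamma)$ for all sufficiently large $\gamma$.*

This does not contradict their first-step theorem. Very rare outliers can dominate the average response to one sample while contributing almost nothing to the rate at which evidence accumulates.

## 4 Discussion

**4.1 Main Result.** For the signals of section 3.1 and every $\gamma>\gamma_0$, no detector of a decrease can match the worst-case delay of the best detector of the corresponding increase. The comparison covers all causal detectors, and it requires no limit of rare switches, rare false alarms, or large steps.

Theorem 2 uses Lorden's criterion. We have not proved the analogous statement for the delay averaged over a prior, or for a diffusing variance. Theorem 4 orders the mean log odds. It does not order the posterior means of $\sigma$ at all times.

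**4.2 Intuition Behind the Main Result.** For a log-concave signal, one sample can favor the low variance by a factor of at most $r$. Evidence for a decrease therefore arrives in small pieces, and the downward detector passes its threshold by less than a factor of $r$ in likelihood. In contrast, a false upward alarm overshoots by a factor of at least $r$ on average, wherever the threshold is placed. A large overshoot makes false alarms rarer at a given threshold, so the upward detector obtains some of its reliability without waiting for it. Equation A.10 turns this comparison of overshoots into a comparison of delays.

With many channels, the bound on a single sample is no longer useful. We then use a different identity, equation A.14, which expresses $M_{high}-M_{low}$ as a weighted average of single-sample asymmetries. Asymmetries of the single-sample kind have been studied through receiver operating characteristics (Hughes & Bhattacharya, 2013).

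**4.3 Connection with Experiment.** Theorem 2 can be tested in a change detection task by matching false alarm rates for the two directions and comparing reaction times. The prediction does not require knowing the observer's prior on switching times. Proposition 3 adds a minimum ratio of decision times when false alarms are rare.

Proposition 5 suggests a more selective test. An optimal observer that has learned the distribution constructed there should detect *decreases* faster under a strict false alarm criterion. Such a reversal would be hard to explain by a fixed mechanism with fast onset and slow recovery.

## Appendix: Proofs

**A.1 Exit Problems with a Variable Threshold.** For $h\ge0$, let $N_+$ be the first $t\ge1$ with $S_t\notin(0,h]$, and let $N_-$ be the first $t\ge1$ with $S_t\notin[-h,0)$. Put

$$p_+=P(S_{N_+}>h),\qquad p_-=P(S_{N_-}<-h),\qquad m_\pm=E_PN_\pm .$$

Let $q_\pm$ and $n_\pm$ be the same quantities under $Q$. Since $\ell$ takes both signs, all eight functions of $h$ are finite and positive. Exchanging $P$ and $Q$ sends $\ell\to-\ell$, $p_\pm\leftrightarrow q_\mp$, $m_\pm\leftrightarrow n_\mp$, and $Y\to h-Y$. "By symmetry" will refer to this exchange.

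Define measures on $(0,\infty)$ by

$$a(dz)=\sum_{t\ge1}P(0<S_i<S_t\text{ for }0<i<t,\ S_t\in dz),$$

$$b(dz)=\sum_{t\ge1}Q(S_t<S_i<0\text{ for }0<i<t,\ -S_t\in dz).$$

They have no atoms. They are locally finite, because $a((0,h])\le m_+$ and $b((0,h])\le n_-$. Under the other probability law, the same sums equal $e^{-z}a(dz)$ and $e^{-z}b(dz)$.

The difference $p_+(0)-p_+(h)$ is the probability that $S_1>0$ and the walk returns to $(-\infty,0]$ before exceeding $h$. Split such a path at its maximum $z$; ties have probability zero. The first piece has weight $a(dz)$. The second piece falls by more than $z$ before rising above its starting point, which has probability $p_-(z)$.

Similarly, $m_+(h)-1$ is the total probability of all paths of length at least one that stay in $(0,h]$. Splitting at the maximum gives the weight $a(dz)\,m_-(z)$. The same arguments apply under $Q$ and to downward paths. Hence all eight functions are continuous, and as Stieltjes differentials in $h$,

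$$\begin{aligned}
dp_+&=-p_-\,da, & dm_+&=m_-\,da, & dp_-&=-e^{-h}p_+\,db, & dm_-&=e^{-h}m_+\,db,\\
dq_+&=-e^{-h}q_-\,da, & dn_+&=e^{-h}n_-\,da, & dq_-&=-q_+\,db, & dn_-&=n_+\,db.
\end{aligned}\tag{A.1}$$

Relations of this kind for a single random walk belong to classical two-boundary fluctuation theory (Baxter, 1961; Kemperman, 1963). We use them for the two laws together. The ordinary product and chain rules apply, since the functions are continuous and monotone.

By equation A.1, both $m_+p_-+m_-p_+$ and $n_+q_-+n_-q_+$ have zero differential. Evaluating at $h=0$ gives

$$m_+p_-+m_-p_+=1,\qquad n_+q_-+n_-q_+=1. \tag{A.2}$$

A cumulative sum rule repeats independent excursions until one crosses the threshold. By Wald's identity, the delays and mean false alarm times of the upward ($+$) and downward ($-$) rules with threshold $h$ are (Page, 1954)

$$D_+=\frac{m_+}{p_+},\qquad A_+=\frac{n_+}{q_+},\qquad D_-=\frac{n_-}{q_-},\qquad A_-=\frac{m_-}{p_-}.$$

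Equations A.1 and A.2 give

$$D_++A_-=\frac1{p_+p_-},\qquad D_-+A_+=\frac1{q_+q_-},\qquad dD_+=\frac{da}{p_+^2}. \tag{A.3}$$

Now define

$$\xi_+=\frac{e^hq_+}{p_+},\quad \xi_-=\frac{e^hp_-}{q_-},\quad \omega=e^hq_+p_-,\quad J=p_+q_--\omega,\quad M_\pm=JD_\pm+\xi_\pm. \tag{A.4}$$

Section A.2 shows that this $J$ agrees with equation 2.5. Its limit as $h\to\infty$ is the symmetric constant of Lorden (1977). A change of measure at the exit times gives $\xi_\pm<1$, so $J=p_+q_-(1-e^{-h}\xi_+\xi_-)>0$. From equation A.3,

$$JA_++M_-=p_+/q_+,\qquad JA_-+M_+=q_-/p_-. \tag{A.5}$$

In $dJ$, all terms containing $da$ or $db$ cancel, leaving $dJ=-\omega\,dh$. Equation A.1 also gives $d\xi_+=\xi_+\,dh-J\,da/p_+^2$. Together with equation A.3, this yields

$$dM_+=(\xi_+-\omega D_+)\,dh=\omega\Big(\frac1{p_+p_-}-D_+\Big)dh=\omega A_-\,dh .$$

Using symmetry for $M_-$, we conclude that $J$ and $M_\pm$ are continuously differentiable, with

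$$J'=-\omega,\qquad M_+'=\omega A_-,\qquad M_-'=\omega A_+. \tag{A.6}$$

**A.2 Proof of Theorem 1.** We first identify the quantities in equation 2.5. At $h=0$ this is immediate, so let $h>0$. From any starting point, the accumulator is at $h$ after a suitable fixed number of steps with probability bounded away from zero. It therefore converges in total variation to a unique stationary law, $\pi_Q$ or $\pi_P$.

Under $Q$, its successive visits to $\{0,h\}$ form a two-state chain. This chain moves from $0$ to $h$ with probability $q_+$ and back with probability $q_-$. Its stationary weights are proportional to $(q_-,q_+)$, so

$$\int\varphi\,d\pi_Q=q_-\,E_Q\!\!\sum_{0\le t<N_+}\!\!\varphi(S_t)\ +\ q_+\,E_Q\!\!\sum_{0\le t<N_-}\!\!\varphi(h+S_t). \tag{A.7}$$

The total mass is one by equation A.2. In particular, $\pi_Q$ has atoms $q_-$ at $0$ and $q_+$ at $h$. Likewise, $\pi_P$ has atoms $p_-$ and $p_+$.

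Take $\varphi(y)=e^y$, change measure to $P$, and use equation A.2:

$$M_{low}=q_-m_++e^hq_+m_-=\frac{Jm_++e^hq_+}{p_+}=M_+ .$$

By symmetry, $M_{high}=M_-$. Overflow above $h$ can occur only on the last step of an excursion, so equation A.7 also gives

$$E_Q(e^{Y+\ell}-e^h)^+=q_-(p_+-e^hq_+)+q_+e^h\big[(1-p_-)-(1-q_-)\big]=J .$$

Now fix $\gamma\ge\gamma_0$, and put $U_\pm=\gamma J+M_\pm$ and $G=(U_+-e^h/U_-)/J$. This $G$ is the first expression maximized in equation 2.6. By equations A.5 and A.6,

$$JU_+'=\omega\,(q_-/p_--U_+),\qquad JU_-'=\omega\,(p_+/q_+-U_-).$$

Therefore

$$\begin{aligned}
J^2G'&=JU_+'-\frac{Je^h}{U_-}+\frac{e^hJU_-'}{U_-^2}+\omega\Big(U_+-\frac{e^h}{U_-}\Big)\\
&=e^h\Big[q_+q_--\frac{J+2\omega}{U_-}+\frac{e^hp_+p_-}{U_-^2}\Big]
=\frac{e^hq_+q_-}{U_-^2}\Big(U_--\frac{p_+}{q_+}\Big)(U_--\xi_-).
\end{aligned}$$

The last two factors equal $J(\gamma-A_+)$ and $J(\gamma+D_-)$, so

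$$G'=\frac{e^hq_+q_-\,(\gamma+D_-)}{U_-^2}\,(\gamma-A_+). \tag{A.8}$$

The function $A_+$ is continuous and nondecreasing. It starts at $1/Q(\ell>0)\le\gamma$ and satisfies $A_+\ge1/q_+\ge e^h$. Hence $A_+(h_{up})=\gamma$ for some $h_{up}\ge0$, and equation A.8 shows that $G$ is maximal there. At that point $U_-=e^h/\xi_+$, so

$$G=\frac{\gamma J+M_+-\xi_+}{J}=\gamma+D_+ .$$

By Moustakides's theorem, $D_+(h_{up})=D_{up}(\gamma)$. The downward formula follows by symmetry. Evaluating each expression in equation 2.6 at the maximizer of the other gives equation 2.7. ∎

If $\gamma>\gamma_0$, then $h_{up}>0$. To prove theorem 2, it is therefore enough to show that $M_->M_+$ for every $h>0$.

Along the way we establish a single-sample inequality. For real $z$, define

$$k(z)=E_Q(e^\ell-e^z)^+-(1-e^z)^+,\qquad \tilde k(z)=E_P(e^{-\ell}-e^z)^+-(1-e^z)^+ ,$$

and put $\Delta=k-\tilde k$. A change of measure and $E_Qe^\ell=1$ give $\tilde k(z)=e^zk(-z)$. Hence

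$$\Delta(-z)=-e^{-z}\Delta(z),\qquad \Delta(0)=0. \tag{A.9}$$

We will show that $\Delta(z)>0$ for all $z>0$ in each of the three classes.

**A.3 Proof of Theorem 2 for Log-Concave Signals.** By equations A.5 and A.6, $(M_+/J)'=e^hq_+q_-/J^2$ and $(M_-/J)'=e^hp_+p_-/J^2$. Since $p_+p_-/(q_+q_-)=\xi_-/\xi_+$,

$$\frac{d}{dh}\,\frac{M_--M_+}{J}=\frac{e^hq_+q_-}{J^2}\Big(\frac{\xi_-}{\xi_+}-1\Big). \tag{A.10}$$

As $M_\pm(0)=1$, it suffices to prove that $\xi_+\le1/r<\xi_-$.

Take $\sigma_{low}=1$, and write $f=e^{-V}$ and $\delta=\log r$. Then $\ell(s)=V(s)-V(s/r)-\delta$. For $s>0$, convexity of $V$ shows that the right derivative of $\ell$ is at least $(1-1/r)V'(s)>0$. So $\ell$ increases strictly and continuously from $-\delta$ to $\infty$. The same holds as a function of $|s|$ on the negative half-line, if it is in the support. In particular, $\ell$ has no atoms and $\ell>-\delta$ almost surely.

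A downward exit thus has $S_{N_-}>-h-\delta$. By a change of measure,

$$\xi_-=E_Q\big[e^{h+S_{N_-}}\mid S_{N_-}<-h\big]>1/r .$$

Next fix $z\ge0$, and let $c>0$ solve $\ell(c)=z$. Log-concavity gives $f(c/r+u)/f(c/r)\ge f(c+u)/f(c)$ for $u\ge0$, and $f(c/r)/f(c)=re^z$. Hence

$$P(s>c)=\int_0^\infty f(c/r+u)\,du\ \ge\ re^z\int_0^\infty f(c+u)\,du=re^z\,Q(s>c).$$

Adding the corresponding inequality for the negative half-line,

$$P(\ell>z)\ge re^z\,Q(\ell>z)\qquad(z\ge0). \tag{A.11}$$

Apply this to the last step of an upward exit, with $z=h-S_t$ and $\ell$ a fresh sample:

$$p_+=E_Q\!\!\sum_{0\le t<N_+}\!\!e^{S_t}P(\ell>h-S_t)\ \ge\ re^h\,E_Q\!\!\sum_{0\le t<N_+}\!\!Q(\ell>h-S_t)=re^hq_+ .$$

Thus $\xi_+\le1/r$, which proves theorem 2 in class (a). ∎

To obtain the sign of $\Delta$, note that for $z\ge0$ equation A.11 gives

$$k(z)=P(\ell>z)-e^zQ(\ell>z)\ge(r-1)e^zQ(\ell>z)=-(r-1)k'(z).$$

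So $k(z)e^{z/(r-1)}$ is nondecreasing. On $z\ge0$, $\tilde k$ is a convex function of $e^z$ that equals $k(0)$ at $e^z=1$ and vanishes for $e^z\ge r$. Consequently, for $z>0$,

$$\frac{k(z)}{k(0)}\ \ge\ e^{-z/(r-1)}\ >\ \frac{(r-e^z)^+}{r-1}\ \ge\ \frac{\tilde k(z)}{k(0)}. \tag{A.12}$$

The middle inequality holds because $u^{-1/(r-1)}$ lies above its tangent at $u=1$. Hence $\Delta(z)>0$.

**A.4 Proof of Theorem 2 for Classes (b) and (c).** All quantities involved depend only on the law of $\ell$ under $Q$.

*Step 1: The law of $\ell$.* In class (b), under $Q$,

$$\ell=(1-r^{-n})\|y\|^n-d\log r,$$

and $\|y\|^n$ has a gamma distribution with shape $d/n$. If $d/n<1$, the same law arises from the scalar density proportional to $\exp(-|y|^{n/d})$ with step $r^d$. That model is in class (a), so this case is already proved.

In the remaining cases we claim the following.

(∗) For some $c>0$, the variable $\ell+c$ has a smooth positive density $g$ on $(0,\infty)$, and $(\log g)'$ is nonincreasing and convex.

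For a gamma density of shape at least one, this is immediate. In class (c), diagonalize the two covariances and pair equal eigenvalues. Then $\ell+c$ is a sum of independent exponential variables, and we use induction on their number.

Let $g$ be the density of such a sum, and suppose it satisfies (∗). Its convolution with an exponential density of rate $\lambda$ is $\lambda e^{-\lambda y}F(y)$, where $F(y)=\int_0^ye^{\lambda u}g(u)\,du$. Put

$$R=F'/F,\qquad \psi=F''/F',\qquad v=R'/R=\psi-R,\qquad \eta=R''/R=v^2+v' .$$

Convolution preserves log-concavity, so $v\le0$. By hypothesis, $\psi''\ge0$. Differentiating $\eta$ gives

$$\eta'=(2v-R)\eta+\psi''-2v^3\ \ge\ (2v-R)\eta .$$

The function $F$ extends analytically through $0$ and vanishes there. Thus $R(y)$ is a positive multiple of $1/y$ plus a function analytic near $0$, and $\eta>0$ for small $y$. The differential inequality keeps $\eta$ positive. So $R$ is convex, which proves (∗).

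*Step 2: The sign of $\Delta$.* Let $\phi$ be the density of $\ell$ under $Q$. Put $\mu(y)=e^{y/2}\phi(y)$ and $\kappa(y)=e^{-y/2}[\mu(y)-\mu(-y)]$. For $z\ge0$,

$$\Delta(z)=\int_0^\infty(e^y-e^z)^+\kappa(y)\,dy .$$

On $[0,c)$, the function $\log\mu(y)-\log\mu(-y)$ vanishes at $0$. It is convex, because $(\log\mu)''$ is nondecreasing by (∗). For $y>c$ we have $\kappa(y)>0$. So there is a $y_0\in(0,c]$ with $\kappa\le0$ on $(0,y_0)$ and $\kappa\ge0$ almost everywhere beyond it. The value $y_0=0$ is excluded by $\Delta(0)=0$.

For $z>0$, the function $\theta(y)=(e^y-e^z)^+/(e^y-1)$ is nondecreasing, and strictly increasing for $y>z$. Using $\Delta(0)=0$ again,

$$\Delta(z)=\int_0^\infty[\theta(y)-\theta(y_0)]\,(e^y-1)\,\kappa(y)\,dy>0 .$$

*Step 3: From one sample to the steady state.* This step holds for any pair $P,Q$. Let $Y\sim\pi_P$ and $Y'\sim\pi_Q$ be independent, and fix $y\in[0,h]$. By the definition of $k$,

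$$E\big[e^{Y'}k(y-Y')\big]=E_Q(e^{Y'+\ell}-e^y)^+-E(e^{Y'}-e^y)^+ .$$

By stationarity, $Y'$ in the last term may be replaced by $Y'+\ell$ clipped to $[0,h]$. The difference is then the overflow $E_Q(e^{Y'+\ell}-e^h)^+=J$. This and its symmetric counterpart give

$$E\big[e^{Y'}k(y-Y')\big]=J=E\big[e^{h-Y}\tilde k(Y-y)\big]\qquad(0\le y\le h). \tag{A.13}$$

Integrate the first equality against $e^{h-y}\pi_P(dy)$ and the second against $e^y\pi_Q(dy)$. Subtracting, and then using equation A.9,

$$\begin{aligned}
J\,(M_--M_+)&=e^h\,E\big[e^{Y'-Y}\Delta(Y-Y')\big]\\
&=e^h\iint_{y>y'}\Delta(y-y')\,\Big[e^{y'-y}\pi_P(dy)\pi_Q(dy')-\pi_P(dy')\pi_Q(dy)\Big].
\end{aligned}\tag{A.14}$$

*Step 4: The measure in brackets is nonnegative on $\{y>y'\}$.* Start the accumulator at $0$, and let $\pi_P^t$ and $\pi_Q^t$ be its laws at time $t$. We show by induction that

$$\pi_P^t(dy)=e^y\,L_t(y)\,\pi_Q^t(dy)\qquad\text{with }L_t\text{ nondecreasing}.$$

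This holds at $t=0$. Before clipping, the next state has density $\bar g(y)=\int\phi(y-u)\,\pi_Q^t(du)$ under $Q$. Since $\ell$ has density $e^y\phi(y)$ under $P$, the corresponding density under $P$ is $e^y\bar L(y)\bar g(y)$, where

$$\bar L(y)=\frac1{\bar g(y)}\int\phi(y-u)\,L_t(u)\,\pi_Q^t(du).$$

Log-concavity of $\phi$ implies $\phi(y-u)\phi(y'-u')\ge\phi(y-u')\phi(y'-u)$ for $y>y'$ and $u>u'$ (Karlin, 1968). The weights in this average therefore increase with $y$ in likelihood-ratio order, so $\bar L$ is nondecreasing on $\{\bar g>0\}$.

After clipping, $L_{t+1}=\bar L$ on $(0,h)$. The value $L_{t+1}(h)$ is an average of $e^{y-h}\bar L(y)$ over $y\ge h$, so it is at least as large as the interior values. The value $L_{t+1}(0)$ is an average of $e^y\bar L(y)$ over $y\le0$, so it is no larger than they are. This completes the induction.

At time $t$, the bracket in equation A.14 equals $e^{y'}[L_t(y)-L_t(y')]\,\pi_Q^t(dy)\pi_Q^t(dy')$, which is nonnegative for $y>y'$. Convergence in total variation carries this to the steady state.

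*Step 5: Conclusion.* For $h>0$, the bracket has an atom at $(y,y')=(h,0)$ of mass $e^{-h}p_+q_--p_-q_+=e^{-h}J$. Keeping only this atom in equation A.14 gives

$$M_--M_+\ge\Delta(h)>0 .$$

This completes the proof of theorem 2. ∎

**A.5 Proof of Theorem 4.** Let $\Phi$ be convex and twice continuously differentiable on $(0,\infty)$. Taylor's formula about $1$ gives

$$E_Q\Phi(e^\ell)=\Phi(1)+\int_{-\infty}^\infty e^z\Phi''(e^z)\,k(z)\,dz. \tag{A.15}$$

The same formula holds for $E_P\Phi(e^{-\ell})$ with $\tilde k$ in place of $k$. When both are finite, equation A.9 gives

$$E_Q\Phi(e^\ell)-E_P\Phi(e^{-\ell})=\int_0^\infty\big[e^z\Phi''(e^z)-e^{-2z}\Phi''(e^{-z})\big]\Delta(z)\,dz. \tag{A.16}$$

Suppose first that $K_{up}<\infty$ in every channel. Take $\Phi(u)=u\log(\alpha+\beta u)$ with $\alpha\ge0$ and $\beta>0$. Then

$$u\Phi''(u)=1-\frac{\alpha^2}{(\alpha+\beta u)^2}$$

is positive and nondecreasing, so the bracket in equation A.16 is positive. Since $\Delta>0$ on $(0,\infty)$, each channel satisfies

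$$E_P\log(\alpha+\beta e^{\ell})>E_Q\log(\alpha+\beta e^{-\ell}). \tag{A.17}$$

Both log odds in equation 3.3 are values of the same function

$$H(X)=\log\sum_{z\ne0}\frac{w(z)}{w(0)}\exp\Big(\sum_{i,j}z_iX_{ij}\Big)$$

of independent variables $X_{ij}$, where $j$ indexes channels. After an increase, $X_{ij}$ has the law of that channel's $\ell$ under $P$. After a decrease, it has the law of $-\ell$ under $Q$.

As in Lindeberg's method, replace the downward variables by upward ones, one at a time. All expectations are finite, since $|H|\le\text{const}+\sum|X_{ij}|$. With the other variables fixed, $H=\log(\alpha+\beta e^{X_{ij}})$ for some $\alpha,\beta\ge0$. By equation A.17, no replacement lowers the mean. The mean rises strictly whenever the prior allows $z_i=1$, which it does for at least one $i$.

In every channel $\ell$ is bounded below, so $K_{down}$ is finite. If some channel has $K_{up}=\infty$, the left side of equation 3.4 is $+\infty$ and the right side is finite. ∎

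For the first-step statement in section 3.3, put $\epsilon=x/(1-x)$ and $\Phi(u)=\epsilon u^2/(1+\epsilon u)$. The left side of equation A.16 is then $P_{up}-P_{down}$. The bracket is

$$2\epsilon e^z\big[(1+\epsilon e^z)^{-3}-(e^z+\epsilon)^{-3}\big],$$

which has the sign of $1-\epsilon$, and hence of $1-2x$.

**A.6 Proof of Proposition 3.** We may assume $K_{up}<\infty$. Equation A.15 with $\Phi(u)=u\log u$ gives

$$K_{up}=\int_0^\infty(k+e^{-z}\tilde k)\,dz,\qquad K_{down}=\int_0^\infty(\tilde k+e^{-z}k)\,dz .$$

Let $k_0=e^{-z/(r-1)}$ and $\tilde k_0=(r-e^z)^+/(r-1)$ be the comparison functions in equation A.12. With these in place of $k$ and $\tilde k$, the ratio of the two integrals is exactly $\rho=\rho(r)$. We have $\rho>1$ because $k_0>\tilde k_0$. We also have $\rho\le r$, since this is equivalent to $\tanh\delta\le\delta$. Now

$$K_{up}-\rho K_{down}=\int_0^\infty k\,(1-\rho e^{-z})\,dz-\int_0^\infty\tilde k\,(\rho-e^{-z})\,dz .$$

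The ratio $k/k_0$ is nondecreasing and at least $k(0)$. The function $k_0(1-\rho e^{-z})$ changes sign once, from negative to positive, and its integral is $(r-1)(1-\rho/r)\ge0$. So the first integral above is at least $k(0)\int k_0(1-\rho e^{-z})\,dz$. By equation A.12, the second is at most $k(0)\int\tilde k_0(\rho-e^{-z})\,dz$. These two bounds are equal by the choice of $\rho$. ∎

**A.7 Proof of Proposition 5.** For $T>1$, let $f_T\propto e^{-V_T}$ with

$$V_T(y)=\tfrac32\log^+\!\big(\min\{|y|,T\}\big)+\big(|y|/T-1\big)^+ .$$

This density has all the stated shape properties. With $y\sim f_T$ and $\delta=\log r$,

$$K_{up}=E[V_T(ry)-V_T(y)]-\delta,\qquad K_{down}=E[V_T(y/r)-V_T(y)]+\delta .$$

As $T\to\infty$, $f_T$ converges pointwise to $f_\infty\propto\min\{1,|y|^{-3/2}\}$ and is bounded by a fixed multiple of it. The first term of $V_T$ contributes differences that are bounded by $3\delta/2$ and converge pointwise. The second term contributes $O(T^{-1/2})$ to each expectation.

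Under $f_\infty$, the variable $u=\log|y|$ has density $e^u/3$ for $u<0$ and $e^{-u/2}/3$ for $u>0$. Dominated convergence and direct integration give

$$K_{up}\to\frac12\int_0^\delta(\delta-u)\,e^{-u}\,du,\qquad K_{down}\to\frac12\int_0^\delta(\delta-u)\,e^{-u/2}\,du .$$

Thus $0<K_{up}<K_{down}<\infty$ for large $T$, and Lorden's asymptotic formula completes the proof. ∎

## References

Ahad, N., Davenport, M. A., & Xie, Y. (2022). Data-adaptive symmetric CUSUM for sequential change detection. arXiv:2210.17353.

Baxter, G. (1961). An analytic approach to finite fluctuation problems in probability. *J. Analyse Math., 9*, 31–70.

Chang, T. C., & Gan, F. F. (1995). A cumulative sum control chart for monitoring process variance. *J. Quality Technology, 27*, 109–119.

Conti, D., & Mora, T. (2022). Nonequilibrium dynamics of adaptation in sensory systems. *Phys. Rev. E, 106*, 054404.

DeWeese, M., & Zador, A. (1998). Asymmetric dynamics in optimal variance adaptation. *Neural Computation, 10*, 1179–1202.

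Hughes, G., & Bhattacharya, B. (2013). Symmetry properties of bi-normal and bi-gamma receiver operating characteristic curves are described by Kullback-Leibler divergences. *Entropy, 15*, 1342–1356.

Karlin, S. (1968). *Total positivity.* Stanford: Stanford University Press.

Kemperman, J. H. B. (1963). A Wiener-Hopf type method for a general random walk with a two-sided boundary. *Ann. Math. Statist., 34*, 1168–1193.

Lau, F. D.-H., & Gandy, A. (2012). Optimality of non-restarting CUSUM charts. arXiv:1205.1937.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist., 42*, 1897–1908.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist., 5*, 1–21.

Młynarski, W. F., & Hermundstad, A. M. (2018). Adaptive coding for dynamic sensory inference. *eLife, 7*, e32055.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist., 14*, 1379–1387.

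Page, E. S. (1954). Continuous inspection schemes. *Biometrika, 41*, 100–115.

Smirnakis, S., Berry, M., Warland, D., Bialek, W., & Meister, M. (1997). Adaptation of retinal processing to image contrast and spatial scale. *Nature, 386*, 69–73.

Unnikrishnan, J., Veeravalli, V. V., & Meyn, S. (2011). Minimax robust quickest change detection. *IEEE Trans. Inform. Theory, 57*, 1604–1614.

Wark, B., Fairhall, A., & Rieke, F. (2009). Timescales of inference in visual adaptation. *Neuron, 61*, 750–761.
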